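# The choice ν = 2R_P is minimax optimal for ν-support vector machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinwart showed that the ν-support vector machine (ν-SVM) is asymptotically almost optimal when ν is fixed slightly above twice the Bayes risk $\mathcal R_P$. We show that $\nu=2\mathcal R_P$ itself yields minimax learning rates. In dimension $d\ge2$, for Hölder smoothness $\beta\le1$, noise exponent $\alpha\le1$ and an input density that is regular near the decision boundary, the excess risk is of order $n^{-\beta(1+\alpha)/(2\beta+d)}$, with an additional logarithm only if $\alpha=1$. Neither exponent has to be known, no validation is used, and the Gaussian kernel may have any fixed width. For $\alpha>0$ this rate is polynomially faster than the published rates for a Gaussian SVM with both parameters selected by validation. We also prove that Steinwart's bound $\nu-2\mathcal R_P$ is attained up to a constant in the worst case over each of these classes.

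## 1 Introduction

The ν-SVM of [12] replaces the usual regularization constant by a parameter $\nu\in(0,1]$. Steinwart [14] proved that for a universal kernel and fixed $\nu>2\mathcal R_P$ its excess risk is asymptotically at most $\nu-2\mathcal R_P$. He asked whether this is also a lower bound, and his experiments suggested that knowledge of $\mathcal R_P$ can replace much of cross validation.

His theorem does not go that far, since its constants degenerate as $\nu\downarrow2\mathcal R_P$. One might therefore expect that the gap $\nu-2\mathcal R_P$ is just a new regularization parameter, to be tuned together with the kernel width. In this work we show that neither has to be tuned.

The reason is as follows. Whatever its fixed width, a Gaussian ν-SVM behaves like a polynomial whose degree is at most a constant multiple of the degree needed to push the empirical hinge risk below ν. At resolution $h$, blurring the decision boundary costs about $h^\beta$ per unit of mass near the boundary. Fitting the label noise on the same set gains about $(nh^d)^{-1/2}$. The unknown mass of this set cancels in the comparison. Hence the empirical hinge risk passes $2\mathcal R_P$ no later than at $h\asymp n^{-1/(2\beta+d)}$, which is the minimax bandwidth.

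Let us fix the notation. Throughout, $d\ge2$, $X$ is the closed Euclidean unit ball of $\mathbb R^d$, and $Y:=\{-1,1\}$. For a distribution $P$ on $X\times Y$ we write $\eta(x):=\mathbb E(y|x)$ and $f^*:=\operatorname{sign}\eta$, where $\operatorname{sign}0:=1$. The risk of $f:X\to\mathbb R$ and the Bayes risk are
$$\mathcal R_P(f):=P(\operatorname{sign}f(x)\ne y),\qquad \mathcal R_P:=\mathcal R_P(f^*)=\tfrac12\Big(1-\int|\eta|\,dP_X\Big).$$
The training set $T=((x_i,y_i))_{i\le n}$ is i.i.d. according to $P$.

**Definition 1** *Let $\alpha\in[0,1]$, $\beta\in(0,1]$ and $L\ge4$. The class $\mathcal P=\mathcal P(\alpha,\beta,L)$ consists of all $P$ having a version $\eta:\mathbb R^d\to[-1,1]$ such that*

*(i) $|\eta(x)-\eta(x')|\le L|x-x'|^\beta$ for all $x,x'$;*

*(ii) $t^{1/\beta}/L\le P_X(|\eta|\le t)\le Lt^\alpha$ for all $0<t\le1$;*

*(iii) if $x\in\operatorname{supp}P_X$ and $|\eta(x)|\le1/L$, then on the ball $B(x,1/L)$ the measure $P_X$ has a Lebesgue density with values in $[1/L,L]$.*

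The upper bound in (ii) is Tsybakov's noise condition. The lower bound says that there is a decision boundary: for large $L$ it follows from (i) whenever η takes both signs on a ball where the density is bounded below. Condition (iii) keeps the decision boundary away from the edge of the support. Elsewhere $P_X$ is arbitrary.

Let $H_\sigma$ be the reproducing kernel Hilbert space of $\exp(-\sigma|x-x'|^2)$. The ν-SVM solves
$$\text{minimize}\quad \|w\|^2-\nu\rho+\frac1n\sum_{i=1}^n\big(\rho-y_i(w(x_i)+b)\big)_+\quad\text{for } w\in H_\sigma,\ b\in\mathbb R,\ \rho\ge0\tag{1}$$
and returns $f_T^{\sigma,\nu}:=\operatorname{sign}(w+b)$ for a measurably selected solution. If ν exceeds twice the fraction of the rarer label, (1) is unbounded (cf. [5]) and we return the majority label. All results also hold for the variant with $b=0$, which always has a solution.

The closest earlier results are the following. The rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ was identified by Audibert and Tsybakov [1] and is attained by plug-in rules. For Gaussian SVM's with shrinking width and tuned regularization, [17, 15, 6] give the rate $n^{-\beta(1+\alpha)/((2+\alpha)\beta+d)}$ on $\mathcal P$, up to lower order factors. Localized SVM's [3] improve on this by validating a separate machine on each cell of a partition. Under further assumptions on the boundary they reach $n^{-2/(d+2)+\varepsilon}$ for $\alpha=\beta=1$.

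For a fixed Gaussian width, the approximation error of non-smooth targets decays only logarithmically in the norm [13]. In periodic least squares regression this is known to be compatible with optimal rates [9]. Finally, fitting the data down to a known noise level is Morozov's discrepancy principle [11], whose adaptivity for least squares is studied in [2, 4]. We are not aware of a counterpart for the hinge loss.

## 2 Results

We write
$$r_n:=n^{-\frac{\beta(1+\alpha)}{2\beta+d}}\quad\text{if }\alpha<1,\qquad r_n:=n^{-\frac{2\beta}{2\beta+d}}\log n\quad\text{if }\alpha=1 .$$
Our main result is a finite sample form of Steinwart's bound whose remainder does not deteriorate as ν approaches $2\mathcal R_P$.

**Theorem 1** *For every $\varepsilon>0$ there is a constant $C=C(d,\alpha,\beta,L,\varepsilon)$ with the following property. For all $P\in\mathcal P$ and $n\ge2$ there is a random variable $W=W(T)\ge0$ with $\mathbb EW\le Cr_n$ such that*
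$$\mathcal R_P(f_T^{\sigma,\nu})\le\mathcal R_P+(1+\varepsilon)(\nu-2\mathcal R_P)_++W$$
*holds simultaneously for all $\nu\in(0,1]$ with $\nu\ge2\mathcal R_P-n^{-1/2}$ and all $0<\sigma\le n^{1/(d+2)}$.*

Since the bound is simultaneous, both parameters may depend on the data.

**Corollary 1** *For every choice of $\sigma\in(0,n^{1/(d+2)}]$ we have*
$$\sup_{P\in\mathcal P}\big(\mathbb E\,\mathcal R_P(f_T^{\sigma,2\mathcal R_P})-\mathcal R_P\big)\le Cr_n .$$
*More generally, for $P\in\mathcal P$ and every estimate $\hat{\mathcal R}=\hat{\mathcal R}(T)\in(0,1/2]$,*
$$\mathbb E\,\mathcal R_P(f_T^{\sigma,2\hat{\mathcal R}})-\mathcal R_P\le2(1+\varepsilon)\,\mathbb E(\hat{\mathcal R}-\mathcal R_P)_++\Pr\big(\hat{\mathcal R}<\mathcal R_P-\tfrac1{2\sqrt n}\big)+Cr_n .$$

Both terms in Theorem 1 are necessary, except possibly for the logarithm.

**Theorem 2** *Let $L$ be sufficiently large, depending on $d$.*

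*(a) There is $c>0$ such that every classifier, even one that is told $\mathcal R_P$, satisfies*
$$\sup_{P\in\mathcal P}\big(\mathbb E\,\mathcal R_P(f_T)-\mathcal R_P\big)\ge c\,n^{-\frac{\beta(1+\alpha)}{2\beta+d}} .$$

*(b) For fixed $\sigma>0$ there are $c,C,t_0>0$ such that for each $t\in(0,t_0]$ some $P\in\mathcal P$ satisfies*
$$\mathbb E\,\mathcal R_P(f_T^{\sigma,2\mathcal R_P+t})-\mathcal R_P\ge ct\qquad\text{for all } n\ge2 \text{ with } Cr_n\le t .$$

Thus, for $\alpha<1$, fixed σ and $0\le t\le t_0$, the worst-case excess risk at $\nu=2\mathcal R_P+t$ is of exact order $t+r_n$. This answers the question of [14] in the worst-case sense and up to a constant.

Condition (iii) is only needed for the fast rates.

**Theorem 3** *If (iii) is replaced by the assumption that $P_X$ has a density bounded by $L$, then Theorem 1 holds with $r_n$ replaced by $n^{-\frac{2\beta(1+\alpha)}{(2+\alpha)(2\beta+d)}+\varepsilon}$.*

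For $\alpha=0$ this is again the minimax rate, up to the factor $n^\varepsilon$. Moreover, the same ν works for other kernels, including the exponential kernel and the (rescaled) infinite polynomial kernel considered in [14].

**Theorem 4** *Theorems 1 and 3 hold, with constants depending on the kernel, for every fixed kernel $\sum_{j\ge0}a_j\langle x,x'\rangle^j$ with all $a_j>0$ and $\limsup a_{j+1}/a_j<1$.*

## 3 Conclusions

On the classes considered here, the Bayes risk is all the prior knowledge that a ν-SVM needs. One training run with $\nu=2\mathcal R_P$ adapts to the smoothness and to the noise exponent, and this value depends neither on the sample size nor on the width. An overestimate is harmless as long as it is of order $r_n$, and a larger one is paid for linearly.

Our results have limits. They concern exact solutions of (1), whose margin may be extremely small, and they make no claim about numerical cost. They give no further gain for $\beta>1$ or $\alpha>1$. We do not know whether the logarithm at $\alpha=1$ is needed, or whether the rate $r_n$ persists when the decision boundary meets the edge of the support.

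## 4 Proofs of the theorems

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $P$, $T$, ν or the scales δ and $h$ below. They depend on σ only in the proof of Theorem 2(b). We write $P_n$ for the empirical measure, $Pg$ and $P_ng$ for integrals, and $\Pi_D$ for the polynomials of degree at most $D$. Let $\bar f$ be $f$ clipped to $[-1,1]$, and put
$$\mathcal H(f):=P_n(1-yf)_+,\qquad \mathcal E(f):=\int|\eta|\,|\bar f-f^*|\,dP_X\le2 .$$
Both functionals are 1-Lipschitz for the supremum norm on $X$. Since $|\bar f-f^*|\ge1$ wherever $\operatorname{sign}f\ne f^*$, we have Zhang's inequality [18]
$$\mathcal R_P(f)-\mathcal R_P\le\mathcal E(f).\tag{2}$$

Let $\delta_n:=n^{-\beta/(2\beta+d)}$. To each $\delta\in[\delta_n,1]$ we associate
$$h:=(n\delta^2)^{-1/d},\qquad e(\delta):=\delta^{1+\alpha}+\delta^2\log n .$$
Then $e(\delta_n)\le Cr_n$. Since $d\ge2$ and $\beta\le1$, we also have
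$$h^\beta\le\delta_n,\qquad h\le n^{-1/(d+2)},\qquad \delta_n^2\ge\delta_n^{1+1/\beta}\ge n^{-1/2},\qquad\delta h\ge n^{-1/2}.\tag{3}$$
A *cube* is a half-open cell of the grid $h\mathbb Z^d$. The lemmas used below are stated and proved in Section 5.

**Proof of Theorem 1:** We may assume that $n$ is large, since otherwise $W:=2$ works. Let $C_0$ be the constant of Lemma 5 and fix $\delta\in[C_0\delta_n,2\delta_n\log n]$.

By Lemma 5 there is an event $A_\delta$ of probability at least $1-\exp(-c(\delta/\delta_n)^4)$ on which some $g\in\Pi_D$ satisfies $|g|\le1$ on $X$ and $\mathcal H(g)\le2\mathcal R_P-2n^{-1/2}$. Here $D=\lceil C/h\rceil\ge n^{1/(d+2)}\ge\sigma$.

On $A_\delta$, Lemma 2 provides $\tilde g\in H_\sigma$ with $\|\tilde g\|\le B$ and
$$\nu-\mathcal H(\tilde g)\ge n^{-1/2}-e^{-D}\ge1/n .$$
By Lemma 1 the ν-SVM returns the sign of a function $f=f_0+b_0$ with $\mathcal H(f)\le\nu$ and $\|f_0\|\le nB\le e^DB$. By Lemma 2 again, $f$ is within $e^{-D}\le1/n$ of some $p\in\Pi_{KD}$ on $X$. In particular $\mathcal H(p)\le\nu+1/n\le2$. Lemma 8 now shows that on $A_\delta$, for all admissible ν and σ,
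$$\mathcal E(f)\le(1+\varepsilon)(\nu-2\mathcal R_P)_++W_\delta+C/n,\qquad(\mathbb EW_\delta^2)^{1/2}\le Ce(\delta).$$

We use this for $\delta=2^jC_0\delta_n$, $j=0,\dots,j_1$, where $j_1$ is the first index with $2^{j_1}C_0\ge\log n$. Write $A_j,W_j$ for the corresponding events and variables, and define
$$W:=W_0+\sum_{j=1}^{j_1}W_j\mathbf 1_{A_{j-1}^c}+2\cdot\mathbf 1_{A_{j_1}^c}+C/n .$$
If $A_{j_1}$ fails, then $W\ge2$ and there is nothing to prove. Otherwise we take the first $j$ for which $A_j$ holds and obtain
$$\mathcal E(f)\le(1+\varepsilon)(\nu-2\mathcal R_P)_++W.\tag{4}$$
By the Cauchy–Schwarz inequality,
$$\mathbb EW\le Ce(\delta_n)\Big(1+\sum_{j\ge1}4^j\exp(-c16^j)\Big)+C/n\le Cr_n .$$
Together with (2) this proves the assertion. ◀

**Proof of Corollary 1:** Take expectations in Theorem 1, and bound the excess risk by 1 when $2\hat{\mathcal R}<2\mathcal R_P-n^{-1/2}$. ◀

**Proof of Theorem 2:** In this proof $h$ is a free parameter. Let $\ell:=1/(8\sqrt d)$, assume $\ell/h\in\mathbb N$, and put $\tau:=h\lceil\ell h^{\alpha\beta-1}\rceil$. Then $\tau\le\ell$ and $\tau\asymp h^{\alpha\beta}$. The shell $S:=\{\ell\le|x|_\infty\le\ell+\tau\}$ consists, up to a null set, of $\asymp\tau h^{-d}$ cubes. Let $P_X$ be uniform on $X$. Given signs $\xi_Q$, define
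$$\eta(x):=\begin{cases}|x|_\infty-\ell,&|x|_\infty<\ell,\\ \xi_Q\,h^{\beta-1}\operatorname{dist}(x,\partial Q),&x\in \overline Q\subset S,\\ \min\{1,|x|_\infty-\ell-\tau\},&|x|_\infty>\ell+\tau .\end{cases}$$
The function $\eta\mathbf 1_S$ is bounded by $h^\beta/2$ and is $h^{\beta-1}$-Lipschitz. The remaining part of η is bounded by 1 and is 1-Lipschitz. This gives (i). Moreover,
$$ct\le P_X(|\eta|\le t)\le Ct+C\tau\min\{1,th^{-\beta}\}\le Ct^\alpha\qquad(0<t\le1),$$
which gives (ii). Condition (iii) holds because $S\subset B(0,1/3)$ and $L$ is large.

(a) We use Assouad's argument, as in [1]. The Bayes risk does not depend on ξ. Changing one sign $\xi_Q$ changes the law of $T$ by at most $Cnh^{d+2\beta}$ in Kullback–Leibler divergence. Choose $h\asymp n^{-1/(2\beta+d)}$ so that this is at most $1/2$. By Pinsker's inequality the total variation distance is then at most $1/2$.

For any decision function, the excess risks on $Q$ under the two signs add up to $\int_Q|\eta|\,dP_X\asymp h^{d+\beta}$. Averaging over ξ and summing over $Q$ gives the lower bound $c\tau h^\beta\asymp h^{\beta(1+\alpha)}$.

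(b) Let ξ be the checkerboard pattern. Choose $h$ between $\frac\gamma2t^{1/(\beta(1+\alpha))}$ and $\gamma t^{1/(\beta(1+\alpha))}$, where γ is a small constant fixed below. Note that $h\le\gamma\sqrt t$.

Put $h':=c_1\sqrt t$. Let $g$ be the convolution of the kernel $J_{h'}$ of Lemma 3, for $M=2d+2$, with $\operatorname{sign}(|x|_\infty-\ell)\mathbf 1_{B(0,2)}$. For $x\in X\setminus S$ and $s:=\big||x|_\infty-\ell\big|$ we have $|\eta(x)|\le s$ and $|g(x)-f^*(x)|\le C(1+s/h')^{-d-2}$. Hence
$$\mathcal E(g)\le Ch'^2+C\tau h^\beta\le t/2$$
if $c_1$ and γ are small. The degree of $g$ is at most some $D\asymp t^{-1/2}$, with constants independent of γ.

Suppose that $t\ge Cr_n$ with $C$ large. We have $\mathbb E\mathcal H(g)=2\mathcal R_P+\mathcal E(g)$ and $r_n\ge cn^{-1/2}$. By the inequalities of Hoeffding and Markov, with probability at least $1/2$ both $\mathcal H(g)\le2\mathcal R_P+3t/4$ and $W\le t$ hold, where $W$ belongs to $\varepsilon=1$. For small $t_0$, Lemmas 1 and 2 and inequality (4) then show that the ν-SVM returns the sign of $f=f_0+b_0$ with
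$$\|f_0\|\le\exp(CD\log D),\qquad\mathcal E(f)\le3t .$$

Consider the lines parallel to the first axis for which $\ell<x_2<\ell+\tau$, $|x_i|<\ell$ for $i\ge3$, and each of $x_2,\dots,x_d$ has distance at least $h/4$ from $h\mathbb Z$. These lines have $(d-1)$-dimensional measure at least $c\tau$. On each of them the segment $3\ell\le x_1\le4\ell$ lies in $X$ and has $\eta\ge\ell$. So the lines with $f<1/2$ on this whole segment have measure at most $Ct$. Since $\tau\ge c\gamma\sqrt t$, they form at most half of our lines once $t_0$ is small in terms of γ.

On any other line choose a point $z$ of this segment with $f(z)\ge1/2$. By (6), the entire function $F(\zeta):=f(z+\zeta e_1)$ satisfies
$$|F(\zeta)|\le F(0)+2\|f_0\|e^{2\sigma D}\qquad(|\zeta|\le\sqrt D).$$
By Jensen's formula it has at most $CD\log D/\log\sqrt D\le CD$ zeros in $|\zeta|\le1$.

The segment $|x_1|\le\ell$ lies within distance 1 of $z$ and crosses $\ell/h$ disjoint pairs of adjacent cubes. Fix γ so small that $CD\le\ell/(2h)$. Then $f$ has constant sign on at least half of these pairs, and on each such pair it is wrong along one of the two cubes. The line therefore contributes at least $ch^\beta$. Integrating over the lines gives an excess risk of at least $c\tau h^\beta\ge ct$. ◀

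**Proof of Theorem 3:** Let $R:=n^\gamma$ with small $\gamma>0$, let $\delta:=R^3\delta_n$, and let $n$ be large. Put $a_j:=2jL(Rh)^\beta$ and $V_j:=P_X(|\eta|\le a_j)$. By (ii) we have $V_1\ge Rh\ge1/n$. Hence some $j\le\lceil1/\gamma\rceil$ satisfies $V_{j+1}\le RV_j$.

We apply Lemma 4, with $M\ge d+1/\gamma$, to the cubes meeting $\{x\in X:|\eta(x)|\le a_j\}$. If $|\eta(x)|>a_{j+1}$, then by (i) the ball $B(x,Rh)$ avoids these cubes and $f^*$ is constant on it. Thus Lemma 3 yields
$$\mathcal E(g_0)\le2a_{j+1}V_{j+1}+CR^{d-M}\le CR^2\delta_nV_j+C/n .$$
The gain in Lemma 4 is at least $c\delta V_j=cR^3\delta_nV_j$. It dominates the last bound, and it is at least $cRn^{-1/2}$ by (3). Therefore $\mathcal H(g)\le2\mathcal R_P-2n^{-1/2}$ with probability at least $1-e^{-cR^2}$. As in the proof of Theorem 1, it remains to bound $\mathcal E(p)$ for $p\in\Pi_{C/h}$.

Let $u:=|\bar p-f^*|$ and $s:=(\delta^2\log n)^{1/(2+\alpha)}$. By (ii), $Pu\le\mathcal E(p)/s+2Ls^\alpha$. Moreover,
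$$\mathcal H(p)\ge P_n(1-y\bar p)=P_n(1-yf^*)+P_n(yf^*u).$$
Lemma 7 with $A=X$ and $\theta=\gamma s$ therefore gives, with probability at least $1-n^{-2}$ and for all $p$,
$$(1-\gamma)\mathcal E(p)\le\mathcal H(p)-2\mathcal R_P+|(P_n-P)(yf^*)|+Cs^{1+\alpha}.$$
We have $\mathbb E|(P_n-P)(yf^*)|\le n^{-1/2}$, and on the exceptional events we use $\mathcal E\le2$. Choosing γ small gives the assertion. ◀

**Proof of Theorem 4:** In the proofs of Theorems 1 and 3 the kernel enters only through the approximation statements of Lemma 2, so we verify these. The squared norm of $\sum c_\kappa x^\kappa$ is now $\sum c_\kappa^2\,\kappa!/(|\kappa|!\,a_{|\kappa|})$. By (5) we may take $\tilde g:=g$ and $B:=C^D\max_{i\le D}a_i^{-1/2}$.

The homogeneous part of degree $j$ of a function $f$ is bounded on $X$ by $\|f\|a_j^{1/2}$. For some $q<1$ we have $a_j\le Cq^{j-i}a_i$ whenever $i\le j$. Hence, if $\|f\|\le e^DB$, the parts of degree $j>KD$ sum to at most $C^Dq^{(K-1)D/2}$. This is at most $e^{-D}$ for large $K$. ◀

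## 5 Proofs of the lemmas

We begin with the only property of problem (1) that we need.

**Lemma 1** *If $g\in H_\sigma$ and $\mathcal H(g)<\nu$, then the ν-SVM returns the sign of a function $f=f_0+b_0$, $f_0\in H_\sigma$, $b_0\in\mathbb R$, with*
$$\mathcal H(f)\le\nu,\qquad\|f_0\|\le\frac{\|g\|}{\nu-\mathcal H(g)} .$$

**Proof:** If (1) is unbounded, the majority label has empirical hinge risk below ν, and we take $f_0=0$. Otherwise note that $g\ne0$, since $\mathcal H(0)=1$. Testing (1) with $(\rho g,0,\rho)$ and optimizing over ρ shows that its value is at most $-(\nu-\mathcal H(g))^2/(4\|g\|^2)<0$. Hence the solution has $\rho>0$.

For $f:=(w+b)/\rho$ the value of (1) equals $\rho^2\|f_0\|^2-\rho(\nu-\mathcal H(f))$, so $\mathcal H(f)<\nu$. If $f_0\ne0$, this value is at least $\rho^2\|f_0\|^2-\rho\ge-1/(4\|f_0\|^2)$. Comparing the two estimates gives the assertion. ◀

The next lemma passes from degrees to norms and back, losing only a constant factor in the degree. We use that every $G=\sum c_\kappa x^\kappa\in\Pi_D$, $D\ge1$, satisfies
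$$\sum|c_\kappa|\le C^D\sup_X|G| .\tag{5}$$
This follows by expanding $G$ in tensor Chebyshev polynomials on $[-d^{-1/2},d^{-1/2}]^d$. We also use the description of $H_\sigma$ from [16]: it consists of the functions $f(x)=e^{-\sigma|x|^2}\sum c_\kappa x^\kappa$ with $\|f\|^2=\sum c_\kappa^2\,\kappa!\,(2\sigma)^{-|\kappa|}<\infty$. By the Cauchy–Schwarz inequality each of them has an entire extension with
$$|f(z)|\le\|f\|\exp(2\sigma|\operatorname{Im}z|^2),\qquad z\in\mathbb C^d.\tag{6}$$

**Lemma 2** *There are $C$ and $K$, depending only on $d$, with the following property. Let $D\in\mathbb N$, $0<\sigma\le D$ and $B:=C^D(17D/\sigma)^{17D/2}$. Every $g\in\Pi_D$ with $\sup_X|g|\le1$ is within $e^{-D}$ on $X$ of some $\tilde g\in H_\sigma$ with $\|\tilde g\|\le B$. Every $f\in H_\sigma$ with $\|f\|\le e^DB$ is within $e^{-D}$ on $X$ of an element of $\Pi_{KD}$.*

**Proof:** Let $E$ be the Taylor polynomial of $e^s$ of degree $8D$. For $0\le s\le D$,
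$$0\le1-e^{-s}E(s)\le\frac{s^{8D+1}}{(8D+1)!}\le e^{-D}.$$
Put $G:=gE(\sigma|x|^2)\in\Pi_{17D}$ and $\tilde g:=e^{-\sigma|x|^2}G$. Then $|\tilde g-g|\le e^{-D}$ and $|G|\le e^D$ on $X$. The bound $\|\tilde g\|\le B$ follows from (5) and $\kappa!\le(17D)^{|\kappa|}$.

Now let $f_j$ be the homogeneous part of degree $j$ of the Taylor series of $f$, and let $x\in X$. We apply Cauchy's estimate to $\zeta\mapsto f(\zeta x)$ on the circle of radius $\sqrt{j/\sigma}$. For $j\ge17e^6D$, inequality (6) yields
$$|f_j(x)|\le\|f\|\Big(\frac{e^4\sigma}j\Big)^{j/2}\le e^DB\Big(\frac\sigma{17D}\Big)^{j/2}e^{-j}\le(eC)^De^{-j}.$$
The sum over $j>KD$ is at most $e^{-D}$ for large $K$. ◀

We next recall a Jackson type kernel.

**Lemma 3** *Let $M>d$ be even and $0<h\le d^{-1/2}$. There is a polynomial $J_h\ge0$ of degree at most $C/h$ with $\int_{|x|\le3}J_h\,dx=1$ and*
$$J_h(x)\le Ch^{-d}(1+|x|/h)^{-M}\quad(|x|\le3),\qquad J_h(x)\ge ch^{-d}\quad(|x|\le\sqrt d\,h).$$
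*In particular, $\int_{s\le|x|\le3}J_h\,dx\le C(1+s/h)^{d-M}$.*

**Proof:** Choose an odd $k$ with $1\le k\sqrt d\,h\le4$. The function $\big(\sin(k\arcsin(|x|/4))/|x|\big)^M$ is a polynomial of degree at most $Mk$. It is at most $\min\{k,1/|x|\}^M$ for $|x|\le3$, and at least $ck^M$ for $|x|\le\sqrt d\,h$. Its integral over $B(0,3)$ is thus of order $k^{M-d}$, and it remains to normalize. ◀

The following lemma measures what can be gained by fitting the label noise.

**Lemma 4** *Let $U\subset B(0,2)$ be a union of cubes $Q$ with $P_X(Q)\le Lh^d$, and let $g_0:=J_h*(f^*\mathbf 1_{B(0,2)\setminus U})$. There is a data dependent $g\in\Pi_{C/h}$ with $|g|\le1$ on $X$ such that, for every $s>0$,*
$$\mathcal H(g)\le2\mathcal R_P+\mathcal E(g_0)-c\,\delta P_X(U)+s$$
*holds with probability at least $1-e^{-ns^2/2}$.*

**Proof:** For $Q\subset U$ let $\varphi_Q:=J_h*\mathbf 1_Q\ge0$. On $X$ we have $|g_0|+\sum_Q\varphi_Q\le1$, and on $Q$ we have $\varphi_Q\ge c$. Put $S_Q:=\sum_iy_i\varphi_Q(x_i)$ and $g:=g_0+\sum_Q\operatorname{sign}(S_Q)\varphi_Q$. Then
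$$\mathcal H(g)=1-P_n(yg_0)-\frac1n\sum_Q|S_Q|,\qquad\mathbb E\big(1-P_n(yg_0)\big)=2\mathcal R_P+\mathcal E(g_0).$$

Let $v:=\mathbb ES_Q^2\ge nP\varphi_Q^2\ge cnP_X(Q)$. Since $S_Q$ is a sum of independent variables bounded by 1, we have $\mathbb ES_Q^4\le C(v+v^2)$. Hölder's inequality gives
$$\mathbb E|S_Q|\ge\frac{v^{3/2}}{(\mathbb ES_Q^4)^{1/2}}\ge\frac{cv}{\sqrt{1+v}}\ge c\,\delta\,nP_X(Q).$$
The last step uses the monotonicity of $v/\sqrt{1+v}$ and $nP_X(Q)\le L\delta^{-2}$. This bounds $\mathbb E\mathcal H(g)$.

Finally, $\mathcal H(g)$ is a minimum over all choices of signs of empirical means of $[0,2]$-valued functions. It therefore changes by at most $2/n$ when one sample is replaced, and McDiarmid's inequality gives the assertion. ◀

For $P\in\mathcal P$ this gain exceeds the approximation error as soon as δ is a large multiple of $\delta_n$.

**Lemma 5** *There is $C_0\ge1$ such that for $P\in\mathcal P$, large $n$ and $C_0\delta_n\le\delta\le2\delta_n\log n$ the following holds with probability at least $1-\exp(-c(\delta/\delta_n)^4)$. Some $g\in\Pi_{C/h}$ with $|g|\le1$ on $X$ satisfies $\mathcal H(g)\le2\mathcal R_P-2n^{-1/2}$.*

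**Proof:** Let $a:=c_0\delta$, with $c_0\le1$ fixed below. We take $C_0\ge1/c_0$, so that $h^\beta\le a$. Let $U$ be the union of the cubes containing a point of $\operatorname{supp}P_X$ with $|\eta|\le a$, and let $r:=L^{-2/\beta}\le1/(4L)$. By (iii), the density lies in $[1/L,L]$ on the $r$-neighbourhood of $U$. We apply Lemma 4 with $M=2d+2$.

For $x\in\operatorname{supp}P_X$ put $\Delta(x):=\operatorname{dist}(x,U)$. We claim that $f^*$ is constant on the open ball of radius $\min\{\Delta(x),r\}$ about $x$. Otherwise this ball contains a zero $z$ of η. Then $|\eta(x)|\le Lr^\beta=1/L$, so $z\in\operatorname{supp}P_X$ by (iii). Hence $z\in U$, a contradiction. Lemma 3 thus yields
$$|g_0(x)-f^*(x)|\le C\big(1+\min\{\Delta(x),r\}/h\big)^{-d-2}.$$
Furthermore, (i) gives $|\eta(x)|\le Ca(1+\Delta(x)/h)$. Treating the sets $\{\Delta<r\}$ and $\{\Delta\ge r\}$ separately and using (3), we find
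$$\mathcal E(g_0)\le Ca\sum_{Q\subset U}\int\big(1+\operatorname{dist}(x,Q)/h\big)^{-d-1}dx+Ch^{d+2}\le CaP_X(U)+C/n .$$
These constants do not depend on $c_0$. We can therefore fix $c_0$ such that $CaP_X(U)$ is at most half of the gain $c\,\delta P_X(U)$ in Lemma 4. By (ii) and (3), the other half is at least
$$c\,\delta a^{1/\beta}\ge c_2(\delta/\delta_n)^2n^{-1/2}.$$
The assertion follows with $s:=\frac{c_2}2(\delta/\delta_n)^2n^{-1/2}$ and $C_0$ large. ◀

It remains to show that polynomials of degree $K/h$ can overfit only a little. The first step is a local estimate that needs no global bound on the polynomial. It uses the fact that a weighted polynomial attains its maximum in the interior (cf. [10]).

**Lemma 6** *Fix $K$ and $r\in(0,1]$, and let $h$ be small. For all $0\ne p\in\Pi_{K/h}$ and $z\in\mathbb R^d$ there is a ball $B'\subset B(z,r)$ of radius $ch$ on which $p$ has no zero and such that*
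$$h^{|\kappa|}|\partial^\kappa p(z)|\le C(1+|x-z|/h)^{-d-2}\,|p(x)|\qquad(x\in B',\ |\kappa|\le d).$$

**Proof:** We may assume $z=0$. Take $J_h$ with $M=2d+2$, and let $N\asymp1/h$ be an integer bounding the degree of $p_1:=pJ_h/J_h(0)$. Define $q:=p_1(1-|x|^2/r^2)^N$, and let $A$ be the maximum of $|q|$ on $\{|x|\le r\}$.

On $B(0,r/2)$ we have $|p_1|\le(4/3)^NA$. Chebyshev's growth inequality on lines through 0 then gives $|p_1|\le4^N(4/3)^NA$ on $B(0,r)$. Hence a maximizer $x_0$ of $|q|$ satisfies $1-|x_0|^2/r^2\ge3/16$, so $|x_0|\le0.91r$.

By Bernstein's inequality on chords, $|\partial^\kappa q|\le Ch^{-|\kappa|}A$ on $B(0,0.95r)$ for $|\kappa|\le d$. Thus on $B':=B(x_0,ch)$ we have
$$A/2\le|q(x)|\le C(1+|x|/h)^{-d-2}|p(x)| .$$
Finally, write $q=p\chi$. The polynomial χ has degree at most $C/h$, is bounded by $C$ on $B(0,r)$, and satisfies $\chi(0)=1$. Bernstein's inequality gives $|\partial^\kappa\chi(0)|\le Ch^{-|\kappa|}$. By Leibniz's rule and induction on $|\kappa|$ we obtain $|\partial^\kappa p(0)|\le Ch^{-|\kappa|}A$. ◀

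Away from the decision boundary a standard bound suffices.

**Lemma 7** *Fix $K$. Let $A\subset X$ be measurable and $0<\theta<1$. With probability at least $1-n^{-2}$, all $p\in\Pi_{K/h}$ satisfy, with $u:=|\bar p-f^*|$,*
$$|(P_n-P)(\mathbf 1_A\,yf^*u)|\le\theta P(\mathbf 1_Au)+C\theta^{-1}\delta^2\log n .$$

**Proof:** We use the relative deviation bound of [7] in the following form. For a pointwise separable class of $[0,1]$-valued functions of pseudo-dimension at most $N$, where $N\ge1$, with probability at least $1-n^{-2}/2$ all its members $g$ satisfy $|P_ng-Pg|\le\theta Pg+CN\log n/(\theta n)$.

The function $u=1-f^*\bar p$ is a fixed monotone function of $f^*p$, which ranges over a vector space of dimension at most $Ch^{-d}=Cn\delta^2$. This number therefore bounds the pseudo-dimensions of the two classes $\{\frac12u\mathbf 1_A\mathbf 1_{\{y=\pm f^*\}}\}$. We apply the bound to both classes and add. ◀

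The last lemma shows that essentially only the degrees of freedom near the decision boundary count. Separate treatments of the regions near and far from this boundary also appear in [3].

**Lemma 8** *Fix $K$ and $\varepsilon>0$. Let $P\in\mathcal P$, let $n$ be large and let $\delta_n\le\delta\le2\delta_n\log n$. There is a random variable $W_\delta\ge0$ with $(\mathbb EW_\delta^2)^{1/2}\le Ce(\delta)$ such that all $p\in\Pi_{K/h}$ with $\mathcal H(p)\le2$ satisfy*
$$\mathcal E(p)\le(1+\varepsilon)(\mathcal H(p)-2\mathcal R_P)_++W_\delta .$$

**Proof:** Let $\Gamma:=\{x\in\operatorname{supp}P_X:|\eta(x)|\le1/L\}$ and $r_0:=(4L)^{-1/\beta}$. On the $r_0$-neighbourhood $G$ of Γ the density lies in $[1/L,L]$ and $|\eta|\le1/2$. Put $m:=\lceil4(d+3)/\beta\rceil$ and $r:=r_0/(3m+3)$. For large $n$ we have $\sqrt d\,h\le r$ and $\delta\le n^{-\beta/(d+3)}$, and hence $\delta^{m/2}\le n^{-2}$.

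For $j=1,\dots,m+1$ let $U_j$ be the union of the cubes at distance at most $3(j-1)r$ from Γ. The $r$-neighbourhood of $U_j$ lies in $U_{j+1}$ for $j\le m$, and in $G$ for $j=m+1$.

For a cube $Q\subset U_m$ with centre $x_Q$ we define
$$s_Q:=f^*(x_Q),\qquad\omega_Q:=|\eta(x_Q)|+\delta,\qquad\|v\|_Q:=\max_{|\kappa|\le d}h^{|\kappa|}\sup_Q|\partial^\kappa v|,$$
$$Z_Q:=\frac1{\delta h^d}\,\max_{y'=\pm1}\ \sup_{\|v\|_Q\le1}\big|(P_n-P)(\mathbf 1_{Q\times\{y'\}}v_+)\big| ,$$
where $v$ runs over all polynomials. On $Q$ we have $|\eta|+\delta\le C\omega_Q$. Summing (ii) over dyadic ranges of $|\eta|$ therefore yields
$$\sum_{Q\subset U_m}\frac{h^d\delta^2}{\omega_Q}\le C\delta^2\int\frac{dP_X}{|\eta|+\delta}\le Ce(\delta).\tag{7}$$

*Step 1: a good event.* We claim that $\mathbb EZ_Q^q\le C_q$ for every $q\ge2$. After rescaling $Q$ to the unit cube, the set $\{\|v\|_Q\le1\}$ is bounded in the Sobolev Hilbert space $W^{d,2}$, whose point evaluations are uniformly bounded. Symmetrization, the contraction principle for $v\mapsto v_+$ and the Khintchine–Kahane inequality (cf. [8, Lem. 6.3, Thms. 4.12 and 4.7]) give
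$$\mathbb EZ_Q^q\le C_q(n\delta h^d)^{-q}\,\mathbb E\,n_Q^{q/2},$$
where $n_Q$ is the number of samples in $Q$. This number is binomial with mean $\asymp\delta^{-2}$, and $n\delta h^d=\delta^{-1}$. The claim follows.

Let $\gamma\in(0,1/4)$ be a small constant, and let Ω be the event that

- $Z_Q\le\delta^{-1/2}$ for all $Q\subset U_m$;
- every ball in $G$ whose radius $ch$ is that of Lemma 6 contains samples of both labels;
- the conclusion of Lemma 7 holds for $A=X\setminus U_1$ and $\theta=\gamma/L$.

The first condition fails with probability at most $C_qh^{-d}\delta^{q/2}$ for every $q\ge2$. By a union bound over a finer grid, the second fails with probability at most $Ch^{-d}\exp(-c\delta^{-2})$. Since $h^{-d}\le n$, we obtain $\Pr(\Omega^c)\le3n^{-2}$ for large $n$.

From now on we work on Ω and fix $p\in\Pi_{K/h}$ with $\mathcal H(p)\le2$. We write
$$u:=|\bar p-f^*|,\qquad\phi:=(|p|-1)_+,\qquad\Phi_j:=\int_{U_j}\phi\,dx,\qquad S_j:=\sum_{Q\subset U_j}\delta h^dZ_Q\|p-s_Q\|_Q .$$

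*Step 2: an a-priori bound.* Let $z\in U_{m+1}$ and $p\ne0$. The ball $B'$ of Lemma 6 contains a sample with $y_ip(x_i)<0$. For this sample $|p(x_i)|\le n\mathcal H(p)\le2n$. Hence $|p(z)|\le Cn$, and
$$\Phi_{m+1}\le Cn.\tag{8}$$

*Step 3: a lower bound for the empirical risk.* We have
$$\mathcal H(p)=P_n(1-y\bar p)+P_n(\phi\,\mathbf 1_{\{yp<0\}}).$$
On a cube $Q$ put $v:=s_Qp-1$. Then
$$s_Q\bar p-1=(-v-2)_+-(-v)_+,\qquad\phi\,\mathbf 1_{\{yp<0\}}=v_+\mathbf 1_{\{y=-s_Q\}}+(-v-2)_+\mathbf 1_{\{y=s_Q\}}.$$
If $\|v\|_Q\le2$, then $(-v-2)_+$ vanishes on $Q$. Otherwise $\|-v-2\|_Q\le2\|v\|_Q$. Consequently, $P_n-P$ applied to $\mathbf 1_Q\,y(s_Q-\bar p)$ or to $\mathbf 1_Q\,\phi\,\mathbf 1_{\{yp<0\}}$ is at most $C\delta h^dZ_Q\|p-s_Q\|_Q$ in absolute value.

Let $s(x):=s_Q$ on the cubes of $U_1$ and $s:=f^*$ elsewhere. We split
$$1-y\bar p=(1-ys)+\mathbf 1_{U_1}y(s-\bar p)+\mathbf 1_{X\setminus U_1}\,yf^*u .$$
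The expectation of the left side is $2\mathcal R_P+\mathcal E(p)$. Since $|\eta|>1/L$ almost surely outside $U_1$, the deviation of the last term is at most $\gamma\mathcal E(p)+Ce(\delta)$. Moreover, both labels have conditional probability at least $1/4$ on $G$, so $P(\mathbf 1_{U_j}\phi\,\mathbf 1_{\{yp<0\}})\ge\Phi_j/(4L)$. Define
$$V:=e(\delta)+|(P_n-P)(ys)|+\sum_{Q\subset U_m}\frac{h^d\delta^2Z_Q^2}{\omega_Q}.$$
This variable does not depend on $p$, and $(\mathbb EV^2)^{1/2}\le Ce(\delta)$ by (3), (7) and Step 1. Since $S_1\le S_j$, we have shown that for $j\le m$
$$(1-\gamma)\mathcal E(p)+\frac{\Phi_j}{4L}\le\mathcal H(p)-2\mathcal R_P+CS_j+CV.\tag{9}$$

*Step 4: the estimate of $S_j$.* Let $\psi_Q(x):=(1+|x-x_Q|/h)^{-d-2}$. We apply Lemma 6 to $p-s_Q$ at each $z\in Q\subset U_j$ and average over $B'$. Since $|p-s_Q|\le|\bar p-s_Q|+\phi$, this gives
$$h^d\|p-s_Q\|_Q\le CI_Q+C\int_{U_{j+1}}\psi_Q\phi\,dx,\qquad I_Q:=\int_{U_{j+1}}\psi_Q|\bar p-s_Q|\,dx\le Ch^d .$$
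Let $0<\lambda<1$. Distinguishing whether or not $\delta Z_Q\le\lambda\omega_Q$, we see that
$$\delta Z_QI_Q\le\lambda\omega_QI_Q+\frac{Ch^d\delta^2Z_Q^2}{\lambda\omega_Q}.$$
Since $\delta Z_Q\le\sqrt\delta$ and $\sum_Q\psi_Q\le C$, it follows that
$$S_j\le C\lambda\sum_{Q\subset U_j}\omega_QI_Q+\frac C\lambda V+C\sqrt\delta\,\Phi_{j+1}.\tag{10}$$

To bound the remaining sum we use $|\bar p-s_Q|\le u+2\cdot\mathbf 1_{\{f^*\ne s_Q\}}$. By (i) and $h^\beta\le\delta$,
$$|\eta(x)-\eta(x_Q)|\le L\delta\,(1+|x-x_Q|/h).\tag{11}$$
Hence $\sum_Q\omega_Q\psi_Q(x)\le C(|\eta(x)|+\delta)$. The contribution of $u$ is thus at most
$$C\int(|\eta|+\delta)u\,dP_X\le C\mathcal E(p)+C\delta P_X(|\eta|\le\delta)\le C\mathcal E(p)+Ce(\delta).$$
If $f^*(x)\ne s_Q$, then $|\eta(x_Q)|\le|\eta(x)-\eta(x_Q)|$, and (11) gives $1+|x-x_Q|/h\ge c\,\omega_Q/\delta$. Therefore
$$\int\psi_Q\mathbf 1_{\{f^*\ne s_Q\}}\,dx\le Ch^d\delta^2/\omega_Q^2 .$$
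By (7) these terms contribute at most $Ce(\delta)$.

We insert these bounds in (10), and (10) in (9). For sufficiently small λ and $\Delta:=(\mathcal H(p)-2\mathcal R_P)_+$ we arrive at
$$(1-2\gamma)\mathcal E(p)+\frac{\Phi_j}{4L}\le\Delta+CV+C\sqrt\delta\,\Phi_{j+1},\qquad j=1,\dots,m.\tag{12}$$

*Step 5: conclusion.* Iterating (12) for $j=2,\dots,m$ and using (8) gives
$$\Phi_2\le C(\Delta+V)+C\delta^{(m-1)/2}n .$$
Since $\delta^{m/2}n\le1/n\le V$, inequality (12) for $j=1$ becomes
$$(1-2\gamma)\mathcal E(p)\le(1+C\sqrt\delta)\Delta+CV .$$
For small γ and large $n$ the assertion follows with $W_\delta:=CV+2\cdot\mathbf 1_{\Omega^c}$. ◀

## References

[1] J.-Y. Audibert and A.B. Tsybakov, Fast learning rates for plug-in classifiers, *Ann. Statist.* **35** (2007), 608–633

[2] G. Blanchard, M. Hoffmann and M. Reiß, Optimal adaptation for early stopping in statistical inverse problems, *SIAM/ASA J. Uncertain. Quantif.* **6** (2018), 1043–1075

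[3] I. Blaschzyk and I. Steinwart, Improved classification rates for localized SVMs, *J. Mach. Learn. Res.* **23** (2022); arXiv:1905.01502

[4] A. Celisse and M. Wahl, Analyzing the discrepancy principle for kernelized spectral filter learning algorithms, *J. Mach. Learn. Res.* **22** (2021)

[5] C.-C. Chang and C.-J. Lin, Training ν-support vector classifiers: theory and algorithms, *Neural Computation* **13** (2001), 2119–2147

[6] T. Hamm and I. Steinwart, Adaptive learning rates for support vector machines working on data with low intrinsic dimension, *Ann. Statist.* **49** (2021), 3153–3180

[7] D. Haussler, Decision theoretic generalizations of the PAC model for neural net and other learning applications, *Inform. and Comput.* **100** (1992), 78–150

[8] M. Ledoux and M. Talagrand, "Probability in Banach Spaces", Springer, 1991

[9] Y. Lin and L.D. Brown, Statistical properties of the method of regularization with periodic Gaussian reproducing kernel, *Ann. Statist.* **32** (2004), 1723–1743

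[10] H.N. Mhaskar and E.B. Saff, Where does the sup norm of a weighted polynomial live?, *Constr. Approx.* **1** (1985), 71–91

[11] V.A. Morozov, On the solution of functional equations by the method of regularization, *Soviet Math. Dokl.* **7** (1966), 414–417

[12] B. Schölkopf, A.J. Smola, R.C. Williamson and P.L. Bartlett, New support vector algorithms, *Neural Computation* **12** (2000), 1207–1245

[13] S. Smale and D.-X. Zhou, Estimating the approximation error in learning theory, *Anal. Appl.* **1** (2003), 17–41

[14] I. Steinwart, On the optimal parameter choice for ν-support vector machines, *IEEE Trans. Pattern Anal. Mach. Intell.* **25** (2003), 1274–1284

[15] I. Steinwart and A. Christmann, "Support Vector Machines", Springer, 2008

[16] I. Steinwart, D. Hush and C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, *IEEE Trans. Inform. Theory* **52** (2006), 4635–4643

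[17] I. Steinwart and C. Scovel, Fast rates for support vector machines using Gaussian kernels, *Ann. Statist.* **35** (2007), 575–607

[18] T. Zhang, Statistical behavior and consistency of classification methods based on convex risk minimization, *Ann. Statist.* **32** (2004), 56–85
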